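# A Fixed-Parameter Algorithm for Globally Solving Cubic Regularisation Subproblems with the Fraction to the Boundary Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interior-point step for nonconvex optimization is naturally defined by minimizing a cubic or trust-region model subject to linearized constraints and the fraction to the boundary rule. This subproblem is NP-hard, and existing methods approximate it by composite steps and backtracking. We give a deterministic algorithm that solves it globally. Suppose that the data are rational with encoding length $L$, and that a bound $R\ge1$ on the scaled length of an optimal step is given. The algorithm finds a feasible $\epsilon$-optimal step in time $2^{O(R^2)}\operatorname{poly}(L,\log(1/\epsilon))$. Enumeration of faces costs $m^{O(R^2)}$ for $m$ constraints, whereas our bound is polynomial up to $R=O(\sqrt{\log m})$. Under the Exponential Time Hypothesis, neither the order $R^2$ of the exponent nor this threshold can be improved. No convexity, nondegeneracy or constraint qualification is assumed. The proof shows that an optimal active set has an efficiently decodable description of $O(R^2)$ bits, whatever the numbers of variables and constraints.

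**Keywords:** Nonlinear constrained optimization, Interior-point method, Adaptive regularisation using cubics, Extended trust-region subproblem, Fixed-parameter tractability

## 1 Introduction

Interior-point methods are a standard tool for the problem

$$\underset{x}{\text{minimize}}\ f(x)\quad\text{subject to}\quad g(x)\le0, \tag{1}$$

where $f:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$ are smooth [4, 13]. They introduce slack variables $y>0$ and a barrier parameter $\mu>0$. The fraction to the boundary rule, with parameter $\tau\in(0,1)$, keeps the slacks positive.

Adaptive regularisation using cubics (ARC) [5, 12] rests on the fact that a quadratic with a cubic regularisation term can be minimized globally and efficiently; see also [10]. Pei, Guo and Zhu [16] combined the two ideas in the algorithm ARCBIP. Their step is modelled on the subproblem

$$\begin{aligned}
\underset{d=(d_x,d_y)}{\text{minimize}}\quad&\nabla f^Td_x-\mu e^TY^{-1}d_y+\tfrac12d_x^TBd_x+\tfrac\mu2\|Y^{-1}d_y\|^2+\tfrac\sigma3\|Dd\|^3\\
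\text{subject to}\quad&A^Td_x+d_y=-(g+y),\qquad d_y\ge-\tau y.
\end{aligned}\tag{2}$$

Here $A$ is the matrix of constraint gradients, $B$ is symmetric and possibly indefinite, $\sigma>0$, $Y=\operatorname{diag}(y)$ and $D=\operatorname{diag}(I,Y^{-1})$. ARCBIP replaces (2) by a normal and a tangential subproblem, and its implementation enforces the bounds by backtracking. The authors close their paper by asking for an efficient algorithm that solves (2) directly. A similar subproblem, with a trust region, is treated by composite steps in [4].

The difficulty lies in the inequalities. A quadratic can be minimized over a ball in polynomial time [21], which covers steps too short to reach any bound. Sturm and Zhang [19] allowed one linear inequality, and Burer and Yang [3] allowed inequalities that do not intersect inside the ball. Hsia and Sheu [7] treated any fixed number of inequalities. Bienstock and Michalka [2] obtained a running time polynomial in the number of faces that meet the ball. A step of (2) with $\|Dd\|\le\tau R$ has at most $R^2$ active bounds, so enumeration of faces gives the time $m^{O(R^2)}$.

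A different parameter is the number of negative eigenvalues. It leads to approximation schemes [20], but quadratic programming is already NP-hard with one negative eigenvalue [15]. The recent paper [22] studies linearly constrained cubic models by this parameter and obtains CLS-hardness results on the unit box with two negative eigenvalues.

In this paper, we show that the exponent of $m$ need not depend on $R$. For rational data, (2) with $\|Dd\|\le\tau R$ can be solved globally to accuracy $\epsilon$ in time

$$2^{O(R^2)}\operatorname{poly}(L,\log(1/\epsilon)).$$

The same holds for the trust-region model. The subproblem is therefore polynomially solvable for $R=O(\sqrt{\log m})$. Under the Exponential Time Hypothesis (ETH), this range is the largest possible.

The method differs from those of [2, 7] in three respects. First, it enumerates short bit strings that steer a point towards the minimizer, and it examines only the faces that these strings produce. Second, almost all bits are paid for by a decrease in the squared distance to the minimizer, which is at most $R^2$ at the start. Third, the remaining bits are charged to the negative eigenvalues of a shifted Hessian. There are only $O(R^2)$ of these, and eigenvalue interlacing limits how often they can be charged.

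Several tools are classical. The distance argument is that of the perceptron [14]. The sparse random rounding is in the spirit of Maurey's method [17], with leverage scores as weights [18]. The treatment of a single face by a secular equation follows [2, 5, 7, 11].

Section 2 develops the algorithm and Section 3 analyzes its complexity. Section 4 proves the lower bound, and Section 5 concludes. The lemmas are proved in Appendix A.

We write $\|\cdot\|$ for the Euclidean norm and $e$ for the vector of ones. Logarithms have base two, and $\log^+t=\max\{0,\log t\}$. A *power of two* is a number $2^j$ with $j\in\mathbf Z$. All constants in $O(\cdot)$ are absolute.

## 2 Direct Solution of the Subproblem

We consider the problem

$$\begin{aligned}
\underset{u}{\text{minimize}}\quad&F(u):=c^Tu+\tfrac12u^THu+\tfrac{\hat\sigma}3\|u\|^3\\
\text{subject to}\quad&Eu=b,\qquad a_i^Tu\ge-1\ \ (i=1,\dots,m),\qquad\|u\|\le R,
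\end{aligned}\tag{3}$$

where $H$ is symmetric, $\hat\sigma\ge0$, $R\ge1$, and

$$\sum_{i=1}^m a_ia_i^T\preceq I. \tag{4}$$

The substitution $u=Dd/\tau$ puts (2), restricted to $\|Dd\|\le\tau R$, into this form. The $a_i$ are then distinct coordinate vectors. The case $\hat\sigma=0$ is the trust-region model. We set

$$\kappa:=\lceil R^2\rceil,\qquad\delta:=2^{-40}.$$

By (4), at most $\kappa$ linear inequalities are active at any feasible point.

For an index set $S$, define

$$\mathcal A_S:=\{u:Eu=b,\ a_i^Tu=-1\ (i\in S)\}.$$

Let $\mathcal N_S$ be the subspace parallel to $\mathcal A_S$, and let $P_S$ be the orthogonal projector onto it. For a symmetric matrix $M$, let $M_S$ be the operator $P_SM$ on $\mathcal N_S$.

### 2.1 Locating the Active Set

The search procedure receives a symmetric matrix $M$, a power of two $\gamma$ and a bit string. Later $M$ will be $H+\hat\lambda I$ for a guessed shift $\hat\lambda$. The procedure maintains:

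- a set $S$ of indices declared active;
- a set $T$ of indices declared inactive;
- a point $u\in\mathcal A_S$;
- a level $\Theta$, which is a power of two or $\infty$.

The residual on the current face is $\rho(v):=P_S(Mv+c)$.

#### 2.1.1 Test of a Constraint

If $a_i^Tu<-\frac12$ for some $i\notin S\cup T$, we take the smallest such $i$ and read two bits. They select one of three actions: add $i$ to $S$, add $i$ to $T$, or set $u^+=u+\frac14a_i$.

#### 2.1.2 Residual Steps

Let $\bar u$ minimize $\|\rho(v)\|$ over $v\in\mathcal A_S$ with $\|v-u\|\le2^{-8}$. If the minimizer is not unique, take the one nearest to $u$. Put $\bar\rho:=\rho(\bar u)$. The two residual steps are

$$\text{(A)}\quad u^+=\bar u,\qquad\qquad\text{(B)}\quad u^+=u-\frac{\bar\rho}{32\|\bar\rho\|}.$$

#### 2.1.3 Spectral Steps

For a power of two $\theta$, let $K_\theta$ be the spectral projector of $M_S$ for the window $(-2\theta,-\theta]$. Let $K_0$ be the spectral projector for $(-\infty,\gamma)$. These projectors are extended by zero on $\mathcal N_S^\perp$. In a product $M_S^{-1}K$, the inverse is taken on the range of $K$.

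Two of the spectral steps read a sparse vector $\hat\beta\ge0$, in the following code for a projector $K$ of rank $r\ge1$. Compute powers of four $\ell_i\le1$ with

$$\|Ka_i\|^2\le\ell_i\le4\left(\|Ka_i\|^2+1/m\right).$$

Then $\sum_i\ell_i\le8r$ by (4). Lay half-open intervals of lengths $\ell_1,\dots,\ell_m$ consecutively from $0$. The $i$-th interval contains exactly one multiple $t_i$ of $\ell_i$, and this point identifies $i$.

The encodable vectors are $\hat\beta_i=n_i\delta/\sqrt{\ell_i}$ with integers $n_i\ge0$. The codeword gives the size of the support. For each index of the support, in increasing order, it then gives:

- the increment of $\lfloor t_i\rfloor$;
- the number $\log(1/\ell_i)$, followed by that many binary digits of the fractional part of $t_i$;
- the integer $n_i$.

An integer $j\ge0$ is written with at most $2\log(j+1)+1$ bits in a self-delimiting code [6].

For step (C), we first read integers $j_1\ge1$ and $j_2\ge0$ in unary. We let $\theta$ be the $j_1$-th largest power of two not exceeding $\Theta$ for which $K_\theta\ne0$, and we replace $\Theta$ by $2^{j_2}\theta$. We then read $\hat\beta$ in the code for $K_\theta$. For step (E), we read $\hat\beta$ in the code for $K_0$. The steps are

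$$\begin{aligned}
\text{(C)}\quad&u^+=u+M_S^{-1}K_\theta\Big(\theta\sum_i\hat\beta_ia_i-\rho(u)\Big),\\
\text{(D)}\quad&u^+=u-M_S^{-1}(P_S-K_0)\rho(u),\\
\text{(E)}\quad&u^+=u-\tfrac18K_0\sum_i\hat\beta_ia_i.
\end{aligned}$$

### 2.2 Description of the Algorithm

Algorithm 1 collects these operations. The absolute constant $\delta_0>0$ is fixed in the proof of Theorem 1.

> **Algorithm 1** (decoding an active set).
>
> Set $S=T=\emptyset$ and $\Theta=\infty$. Let $u$ be the point of least norm in $\mathcal A_\emptyset$.
>
> **Step 1.** If the test of Subsection 2.1.1 applies, perform it and go to Step 4.
>
> **Step 2.** Read three bits, which select "stop" or one of (A)–(E). On "stop", output $S$.
>
> **Step 3.** Perform the selected step. After (C) or (E), add the support of $\hat\beta$ to $S$.
>
> **Step 4.** If a point $u^+$ was defined, replace $u$ by a dyadic approximation of $u^+$ with error at most $\delta_0/\kappa$. Project $u$ onto $\mathcal A_S$ and return to Step 1.
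>
> Abort if the string is exhausted, an instruction is undefined, $\mathcal A_S=\emptyset$, or $\|u\|>2\sqrt\kappa$.

In Algorithm 2, $C_0$ is the constant of Theorem 1. The small number $\eta$ and the large number $\Gamma$ have polynomially many bits and are specified in the proof of Theorem 2.

> **Algorithm 2** (global solution of problem (3)).
>
> **Step 1.** Compute the point $u^0$ of least norm that satisfies the linear constraints. If there is none, or if $\|u^0\|>R$, report infeasibility. If $\|u^0\|=R$, return $u^0$.
>
> **Step 2.** Append $\kappa+3$ variables that occur only in $\|u\|$. Let $\Pi$ project onto the span of orthonormal eigenvectors for the $\kappa+2$ smallest eigenvalues of $H_\emptyset$. Compute a rational symmetric $\tilde\Pi$ with $\|\tilde\Pi-\Pi\|\le\frac14$. Replace $H$ by $H-\eta\tilde\Pi$ and $R^2$ by $R^2-\eta$. Let $\chi_1\le\chi_2\le\cdots$ be the eigenvalues of the new $H_\emptyset$.
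>
> **Step 3.** Consider every power of two $\gamma\in[\eta/8,\Gamma]$ and every multiple $\hat\lambda$ of $\delta\gamma/\kappa^3$ with $\hat\lambda+\chi_{\kappa+3}\in[\gamma,5\gamma]$. Run Algorithm 1 with $M=H+\hat\lambda I$ on all strings of length at most $C_0\kappa$.
>
> **Step 4.** For every output $S$, compute the candidates of Lemma 6 below. Select a feasible candidate of approximately least value. Project a rational approximation of it onto the polyhedron of the linear constraints, delete the appended variables, and return the result.

## 3 Complexity Analysis

We first analyze Algorithm 1 for a fixed target $u_*$, whose set of active linear inequalities is $S_*$. We use three assumptions. They will be verified in Subsection 3.3 and are not hypotheses of the main result, apart from (4).

**(AS1)** Condition (4) holds, $u_*$ satisfies the linear constraints of (3), and $\|u_*\|^2\le\kappa$.

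**(AS2)** The operator $M_\emptyset$ has at most $\kappa+2$ eigenvalues less than $\gamma$.

**(AS3)** There are a vector $\zeta$, multipliers $z_i\ge0$ and an error $\xi$ such that

$$Mu_*+c=E^T\zeta+\sum_{i\in S_*}z_ia_i+\xi,\qquad\|\xi\|\le\delta\gamma/\kappa^2.$$

The main results are Theorems 1 and 2.

### 3.1 Preliminary Results

Call a state *admissible* if $S\subseteq S_*$, $T\cap S_*=\emptyset$, $\|u_*-u\|^2\le\kappa$, and the test does not apply. For such a state, put

$$h:=u_*-u,\qquad Z:=\sum_{i\in S_*\setminus S}z_i,\qquad p:=P_S\sum_{i\in S_*\setminus S}z_ia_i.$$

Then $h\in\mathcal N_S$, and (4) gives $\|p\|\le Z$. Moreover,

$$M_Sh=p+P_S\xi-\rho(u),\qquad\quad a_i^Th\le-\tfrac12\quad(i\in S_*\setminus S). \tag{5}$$

The *progress* of a step is $\Delta:=\|u_*-u\|^2-\|u_*-u^+\|^2$.

The first lemma bounds the cost of transmitting a sparse vector.

**Lemma 1.** *Suppose that (4) holds, and let $K$ be an orthogonal projector of rank $r\ge1$. Let $w\ge1$ and $\beta_i>0$ $(i\in J)$ satisfy $|J|\le\delta^{-3/2}w$ and $\sum_{i\in J}\log^+\beta_i\le2w$. Then there is a random encodable vector $\hat\beta$, supported in $J$, with*

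$$\mathbb E\hat\beta_i=\beta_i,\qquad\mathbb E\Big\|K\sum_{i\in J}(\hat\beta_i-\beta_i)a_i\Big\|^2\le\delta^{1/2}w.$$

*Its codeword has length at most $X+2s\log^+(r/w)$, where $s$ is the size of its support and $X\ge0$ is a random variable with $\mathbb EX=O(w)$.*

See Appendix A.1 for the proof.

We weigh each spectral window against the multipliers of comparable size. Define

$$\phi(t):=\min\{t^{3/2},t^{1/2}\},\qquad w(\theta):=\sqrt{128Z/\theta}+\sum_{i\in S_*\setminus S}\phi(z_i/\theta).$$

The next lemma shows that, if both residual steps fail, then $h$ is large in one window.

**Lemma 2.** *Suppose that (AS1)–(AS3) hold, the state is admissible, and $Z>\gamma/32$. Then either one of the steps (A), (B) has $\Delta\ge2^{-16}$, or there is a power of two $\theta\le128Z$ with*

$$\|K_\theta h\|^2\ge10^{-4}w(\theta). \tag{6}$$

See Appendix A.2 for the proof.

**Lemma 3.** *Suppose that (AS1)–(AS3) hold, the state is admissible, and $S\ne S_*$. Consider the following cases.*

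*(i) $Z>\gamma/32$, and (6) holds for a power of two $\theta\le128Z$. Take step (C), with $K=K_\theta$, $w=w(\theta)$ and $J=\{i\in S_*\setminus S:z_i\ge\delta\theta\}$.*

*(ii) $Z\le\gamma/32$, and step (D) has $\Delta<1/20$. Take step (E), with $K=K_0$, $J=S_*\setminus S$ and $w=|J|$.*

*In both cases $r:=\operatorname{rank}K\ge1$, $w\ge1$ and $|J|\le\delta^{-3/2}w$. There is an encodable $\hat\beta$, supported on $s$ indices of $J$, for which*

$$w\le C_1\Delta,\qquad\text{length of the codeword}\le C_1\Delta+2s\log^+(r/w),$$

*where $C_1$ is an absolute constant.*

See Appendix A.3 for the proof.

Progress does not pay for the term $s\log^+(r/w)$ or for the integer $j_1$. Either may be large in a single step, but their totals are small.

**Lemma 4.** *Suppose that (AS1)–(AS3) hold. Consider a finite run of Algorithm 1 in which $S\subseteq S_*$ throughout and all steps (C) and (E) are chosen as in Lemma 3. Suppose that every step (C) sets $\Theta$ to the least power of two that is at least $128Z$. Then*

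$$\sum_{\text{steps (C), (E)}}s\log^+(r/w)=O(\kappa),\qquad\sum_{\text{steps (C)}}(j_1+j_2)=O\Big(\kappa+\sum_{\text{steps (C)}}w\Big).$$

See Appendix A.4 for the proof.

### 3.2 A Short Description of the Active Set

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. If (AS1)–(AS3) hold, then Algorithm 1 outputs $S_*$ on some string of length at most $C_0\kappa$.*

**Proof.** We construct the string while running the algorithm. Initially $u$ is the projection of $0$ onto an affine space containing $u_*$, so $\|u_*-u\|^2\le\kappa$. We keep $S\subseteq S_*$. Hence the projections in Step 4 never increase the distance to $u_*$.

When the test applies to $i$, we answer as follows.

- If $i\in S_*$, we add $i$ to $S$.
- If $i\notin S_*$ and $a_i^Tu_*\le-\frac14$, we add $i$ to $T$.
- Otherwise $a_i^T(u_*-u)>\frac14$, and we take $u^+=u+\frac14a_i$. Since $\|a_i\|\le1$, this gives $\Delta\ge\frac1{16}$.

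By (4), the first two answers are given at most $16\kappa$ times in total.

When the test does not apply, we stop if $S=S_*$. Otherwise Lemmas 2 and 3 provide one of the steps (A)–(E). In step (C) we update $\Theta$ as in Lemma 4. Since $Z$ never increases, the old level is at least the new one. Hence the required $\theta\le128Z$ can be selected.

Every step that defines $u^+$ therefore has

$$\Delta\ge c_1:=\min\{2^{-16},1/C_1\}.$$

Rounding increases the squared distance by at most $3\delta_0$. With $\delta_0\le c_1/6$, at least half of the progress remains. The distance to $u_*$ thus never increases, the run does not abort, and

$$\sum\Delta\le2\kappa.$$

It follows that the run has $O(\kappa)$ iterations and ends with $S=S_*$. Steps 1 and 2 read $O(\kappa)$ bits. Lemma 3 gives $\sum w\le2C_1\kappa$. By Lemmas 3 and 4, the codewords and the unary integers also take $O(\kappa)$ bits. ∎

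The theorem is valid for real data, and it has a geometric consequence.

**Corollary 1.** *Let $G$ have full column rank, and let $x_0$ satisfy $y:=g_0-Gx_0>0$. For $R\ge1$, a quadratic function has at most $2^{O(R^2)}$ strict local minimizers over $\{x:Gx\le g_0\}$ that lie in the Dikin ellipsoid $\|Y^{-1}G(x-x_0)\|\le R$.*

**Proof.** The variable $u=(G^TY^{-2}G)^{1/2}(x-x_0)$ gives constraints that satisfy (4). Let $M$ be the Hessian in this variable. At a strict local minimizer $u_*$ with $\|u_*\|\le R$, the matrix $M$ is positive definite on $\mathcal N_{S_*}$, which has codimension at most $\kappa$. So (AS2) holds for a small $\gamma$ that depends only on $M$. Assumption (AS3) holds with $\xi=0$. Distinct strict local minimizers have distinct active sets, and Theorem 1 bounds the number of these. ∎

The function $-\|x\|^2$ on $[-1,1]^n$, with $x_0=0$ and $R^2=2n$, shows that the order of the exponent is sharp.

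### 3.3 Complexity Results for the Subproblem

Call problem (3) *regular* if both of the following hold.

- Some point satisfying the linear constraints has norm less than $R$.
- No nonempty $\mathcal A_S$ has distance exactly $R$ from the origin.

At a global minimizer $u_*$ of a regular problem, the KKT conditions give

$$(H+\lambda I)u_*+c=E^T\zeta+\sum_{i\in S_*}z_ia_i,\qquad z_i\ge0, \tag{7}$$

where $\lambda\ge\hat\sigma\|u_*\|$, with equality if $\|u_*\|<R$.

**Lemma 5.** *For a regular problem, $H_\emptyset+\lambda I$ has at most $\kappa+1$ negative eigenvalues.*

See Appendix A.5 for the proof.

Among the global minimizers of largest norm, choose $u_*$ with an inclusion-maximal active set $S_*$.

**Lemma 6.** *For a regular problem with rational data and any $S$, one can compute in polynomial time a list of points with real algebraic coordinates of polynomial degree and size. If $S=S_*$, the list contains a global minimizer of (3).*

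See Appendix A.6 for the proof.

We use two standard facts. Convex quadratic programs are exactly solvable in polynomial time [9]. Real roots of rational univariate polynomials can be isolated, compared and approximated in polynomial time, and the same holds for linear algebra and sign tests over the field generated by one root [1]. The second fact covers the spectral projectors of a rational symmetric matrix. It also covers $\bar u$ and $\bar\rho$, which are rational functions of one root of a secular equation.

**Theorem 2.** *Let problem (3) satisfy (4), and let its data, including $R^2$, be rational with encoding length $L$. For $\epsilon\in(0,1)$, Algorithm 2 either correctly reports infeasibility or returns a rational feasible point whose value is within $\epsilon$ of the global minimum. Its running time is*

$$2^{O(R^2)}\operatorname{poly}(L,\log(1/\epsilon)).$$

**Proof.** Step 1 is correct, so assume that $\|u^0\|<R$. In this proof, "polynomial" refers to $L$, $\kappa$ and $\log(1/\epsilon)$. The appended variables do not change the optimal value. Deleting them preserves feasibility and does not increase $F$.

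*The perturbation.* By Cramer's rule, the squared distance from the origin to a nonempty $\mathcal A_S$ is a rational number of size polynomial in $L$. The number $\|u^0\|^2$ is one of these. Take $\eta=2^{-q}$ for a sufficiently large polynomial $q$. Then $R^2-\eta$ is none of these numbers, and $\|u^0\|^2\le R^2-2\eta$. The perturbed problem is therefore regular.

A feasible point enters the smaller ball when it is moved the fraction $\eta/(R^2-\|u^0\|^2)$ of the way to $u^0$. On the original ball, $F$ is $2^{\operatorname{poly}(L)}$-Lipschitz, and the change of $H$ alters $F$ by at most $\eta R^2$. For large $q$, it therefore suffices to solve the perturbed problem to accuracy $\epsilon/2$.

From now on, $H$, $R$ and $u_*$ refer to the perturbed problem. Weyl's inequality gives $\chi_{\kappa+3}-\chi_{\kappa+2}\ge\eta/2$.

*The shift.* Lemma 5 gives $\lambda+\chi_{\kappa+2}\ge0$. Hence

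$$\gamma_*:=\lambda+\chi_{\kappa+3}\ge\eta/2.$$

If $\|u_*\|<R$, then $\lambda\le\hat\sigma R$. If $\|u_*\|=R$, then

$$u_*^T(u_*-u^0)\ge\tfrac12\left(\|u_*\|^2-\|u^0\|^2\right)\ge\eta/2.$$

In that case, multiplying (7) by $u^0-u_*$ gives $\lambda\le4R\|Hu_*+c\|/\eta$. Thus $\gamma_*\le\Gamma$ for a computable $\Gamma$ with polynomially many bits.

Let $\gamma$ be the power of two with $2\gamma\le\gamma_*<4\gamma$. Let $\hat\lambda$ be a multiple of $\delta\gamma/\kappa^3$ nearest to $\lambda$. This pair is considered in Step 3.

Assumption (AS1) is clear. Assumption (AS2) holds because $\hat\lambda+\chi_{\kappa+3}\ge\gamma$. Assumption (AS3) follows from (7), with $\xi=(\hat\lambda-\lambda)u_*$. By Theorem 1, some string produces $S_*$. By Lemma 6, Step 4 then lists a global minimizer.

Feasibility of the candidates is tested exactly, and their values are compared to accuracy $\epsilon/4$. The final projection is nonexpansive and fixes the selected candidate. A polynomial number of digits therefore keeps the result inside the original ball and changes its value by at most $\epsilon/4$.

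*The running time.* There are polynomially many pairs $(\gamma,\hat\lambda)$ and $2^{O(\kappa)}$ strings. Each run has $O(\kappa)$ iterations. Rounding and the bound $\|u\|\le2\sqrt\kappa$ keep the size of $u$ polynomial, so each iteration takes polynomial time. Polynomial factors in $\kappa$ are absorbed into $2^{O(\kappa)}$. ∎

Subproblem (2) has no ball constraint, but its cubic term supplies one.

**Corollary 2.** *Let (2) have rational data and be feasible. Let $R_1$ be the least value of $\|Dd\|$ on its feasible set, and put*

$$R_0:=\max\left\{R_1,\ \sqrt{\frac{\|\nabla f\|+\mu\sqrt m}{\sigma}},\ \frac{\max\{\|B\|,\mu\}}{\sigma}\right\}.$$

*A feasible point of (2) within $\epsilon$ of its global minimum can be computed in time $2^{O(1+R_0^2/\tau^2)}\operatorname{poly}(L,\log(1/\epsilon))$.*

**Proof.** In the variable $Dd$, the linear term has norm at most $\sigma R_0^2$ and the Hessian has norm at most $\sigma R_0$. The feasible point of least norm therefore has value at most $2\sigma R_0^3$. A point with $\|Dd\|=tR_0$ and $t\ge4$ has value at least

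$$\sigma R_0^3\left(t^3/3-t^2/2-t\right)>2\sigma R_0^3.$$

So every global minimizer has $\|Dd\|\le4R_0$. Apply Theorem 2 with an integer $R\ge4R_0/\tau$ of order $1+R_0/\tau$. ∎

**Remark 1.** After scaling $u$, Theorem 2 applies to any inequalities $a_i^Tu\ge-1$, with $R^2$ replaced by $1+R^2\|\sum_ia_ia_i^T\|$. For example, an indefinite quadratic can be minimized over $\{u:\|u\|\le1,\ \|u\|_\infty\le1/R\}$ in time $2^{O(R^2)}$ times a polynomial, in every dimension.

## 4 Lower Bounds

ETH states that 3-SAT on $n$ variables cannot be solved in time $O(2^{c_0n})$, for some $c_0>0$. By [8], it implies the same statement, with another constant, for computing the independence number of a graph on $n$ vertices.

**Theorem 3.** *Assume ETH. Fix a rational $\tau\in(0,1)$ and $\mu=\sigma=1$. Consider instances of (2) in which $d=0$ is feasible and every feasible $d$ has $\|Dd\|\le\tau R$.*

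*(i) No algorithm approximates the global minimum to within $1/4$ in time $2^{o(R^2)}\operatorname{poly}(L)$.*

*(ii) If $\psi(m)/\log m\to\infty$, no polynomial-time algorithm does so on all such instances with $R^2\le\psi(m)$.*

**Proof.** Given a graph on $n$ vertices, define

$$\Phi(v):=-\sum_{i=1}^n\frac{1+v_i}2+\sum_{\text{edges }ij}\frac{(1+v_i)(1+v_j)}4.$$

This function is multilinear, so its minimum on $[-1,1]^n$ is attained at a vertex. The minimum equals minus the independence number, because removing an endpoint of an edge from a vertex set never increases $\Phi$. Take

$$f(x)=\Phi(x/\tau)-(1+3n/\tau^2)\|x\|^2,\qquad g(x)=(x-e,\,-x-e).$$

Form (2) at $x=0$ and $y=e$, with $B=\nabla^2f$. The feasible steps are $d_x=\tau v$, $d_y=(-\tau v,\tau v)$ with $v\in[-1,1]^n$. We may therefore take $R^2=3n$. The objective of (2) is

$$\Phi(v)-\Phi(0)-3n\|v\|^2+\sqrt3\,\tau^3\|v\|^3.$$

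The sum of the last two terms decreases in $\|v\|$ on $[0,\sqrt n]$, so it is minimal at every vertex of the cube. The optimal value is thus a known constant minus the independence number. This proves (i).

For (ii), fix $c'>0$ and append constraints $g^{(i)}\equiv-1$ with slack $1$ until $m=\lceil2^{c'n}\rceil$. Their step components are zero, so neither $R$ nor the optimal value changes. For large $n$ we have $R^2\le\psi(m)$. A polynomial algorithm would then compute the independence number in time $2^{O(c'n)}$ for every $c'>0$, which contradicts ETH. ∎

## 5 Conclusion

We have shown that the ARC subproblem with the fraction to the boundary rule can be solved globally, without splitting the step, in time $2^{O(R^2)}$ times a polynomial. Here $R$ bounds the scaled step and the data are rational. Under ETH, this settles the question of [16] in terms of the step length: polynomial-time global solution is possible up to $R$ of order $\sqrt{\log m}$, and not beyond.

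The result concerns worst-case complexity. The constant $C_0$ given by our proof is very large, and we report no numerical experiments. Reducing this constant is one natural next problem. Another is the convergence analysis of an outer method built on exact steps, which must also handle iterations at which (2) is infeasible.

## Appendix A Proofs of Lemmas

### A.1 Proof of Lemma 1

Put $\alpha_i:=\beta_i\sqrt{\ell_i}/\delta$. Independently for $i\in J$, round $\alpha_i$ to an adjacent integer $n_i$ with mean $\alpha_i$. The variance of $\hat\beta_i$ is at most $\delta^2/(4\ell_i)$. Since $\|Ka_i\|^2\le\ell_i$, the expected squared error is at most $\delta^2|J|/4\le\delta^{1/2}w$.

The increments of $\lfloor t_i\rfloor$ sum to at most $8r$. By concavity, they take at most

$$s+2s\log(1+8r/s)\le s+2s\log^+(r/w)+2s\log(1+8w/s)\le s+2s\log^+(r/w)+24w$$

bits. They take none if $s=0$.

The size of the support takes $O(w)$ bits. All other data for an index with $n_i\ne0$ take $O(1+\log(1/\ell_i)+\log^+\beta_i)$ bits. The probability that $n_i\ne0$ is $\min\{1,\alpha_i\}$, and

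$$\min\{1,\alpha_i\}\log(1/\ell_i)=2\min\{1,\alpha_i\}\big(\log(\beta_i/\delta)+\log(1/\alpha_i)\big)\le2\log^+(\beta_i/\delta)+2.$$

The expected number of these bits is therefore $O\big(\sum_{i\in J}(1+\log^+\beta_i)\big)=O(w)$. ∎

### A.2 Proof of Lemma 2

Put $\bar h:=u_*-\bar u$. Since $Z>\gamma/32$ and $\|\bar h\|\le2\sqrt\kappa$, assumption (AS3) gives

$$\|\rho(u_*)\|\le2Z,\qquad|\xi^T\bar h|\le Z/64.$$

*Case 1: $\|\bar\rho\|>\|\rho(u_*)\|$.* Then $\bar u$ does not minimize the convex function $\|\rho\|^2$ on $\mathcal A_S$. Hence $\|\bar u-u\|=2^{-8}$, and the gradient at $\bar u$ is a positive multiple of $u-\bar u$. Convexity gives $(\bar u-u)^T\bar h>0$. So $\|h\|^2\ge\|\bar h\|^2+2^{-16}$, and step (A) suffices.

In the remaining cases, $\|\bar\rho\|\le\|\rho(u_*)\|\le2Z$.

*Case 2: $\bar\rho^T\bar h\le-Z/8$.* The unit vector $v=-\bar\rho/\|\bar\rho\|$ has $v^T\bar h\ge1/16$, and hence $v^Th\ge1/32$. Step (B) has $\Delta\ge2^{-10}$.

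*Case 3: $\bar\rho^T\bar h>-Z/8$.* By (5), $p^T\bar h\le-(\frac12-2^{-8})Z$. Since $M_S\bar h=p+P_S\xi-\bar\rho$, we obtain

$$\bar h^TM_S\bar h\le\left(-\tfrac12+\tfrac1{256}+\tfrac1{64}+\tfrac18\right)Z\le-Z/3,\qquad\|M_S\bar h\|\le4Z.$$

Eigenvalues of modulus greater than $128Z$ contribute at most $\|M_S\bar h\|^2/(128Z)\le Z/8$ in absolute value to this quadratic form. Every other negative eigenvalue lies in a window with $\theta\le128Z$ and has modulus less than $2\theta$. Summing over powers of two, we get

$$\sum_{\theta\le128Z}\theta\|K_\theta\bar h\|^2\ge\tfrac12\left(\tfrac13-\tfrac18\right)Z\ge Z/10.$$

On the other hand, summing geometric series gives $\sum_\theta\theta\phi(z_i/\theta)\le2z_i/(1-2^{-1/2})$ for each $i$. Therefore

$$\sum_{\theta\le128Z}\theta\,w(\theta)\le\frac{128Z+2Z}{1-2^{-1/2}}\le500Z.$$

Some $\theta\le128Z$ thus has $\|K_\theta\bar h\|^2\ge w(\theta)/5000$. Since $w(\theta)\ge1$ and $\|h-\bar h\|\le2^{-8}$, this implies (6). ∎

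### A.3 Proof of Lemma 3

In each case we apply Lemma 1 and show that $\mathbb E\Delta\ge c'w$ for an absolute constant $c'>0$. Since $\mathbb EX=O(w)$, there is then an absolute constant $C_1$ with

$$\mathbb E(C_1\Delta-X-w)\ge0.$$

Any outcome with $C_1\Delta\ge X+w$ has the required properties.

*Case (i).* We have $w\ge1$, and (6) gives $K\ne0$. Take $\beta_i=z_i/\theta$ for $i\in J$. The hypotheses of Lemma 1 hold because $\phi(t)\ge\delta^{3/2}$ and $\log^+t\le2\phi(t)$ for $t\ge\delta$.

By (6), $w\le10^4\kappa$. Hence

$$\theta\ge\frac{128Z}{w^2}\ge\frac{4\gamma}{10^8\kappa^2},\qquad\text{and so}\qquad\|\xi\|\le10^{-4}\theta.$$

The multipliers outside $J$ satisfy

$$\sum_{i\in S_*\setminus(S\cup J)}(z_i/\theta)^2\le\delta^{1/2}w.$$

Put $h^+:=u_*-u^+$. Step (C) changes only the component of $h$ in the range of $K$, and (5) gives

$$Kh^+=M_S^{-1}K\Big(p+\xi-\theta\sum_i\hat\beta_ia_i\Big).$$

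We have $\|M_S^{-1}K\|\le1/\theta$, and the rounding is unbiased. Using (4), we obtain

$$\mathbb E\|Kh^+\|^2\le2\delta^{1/2}w+2\|\xi\|^2/\theta^2+\delta^{1/2}w\le10^{-5}w.$$

Together with (6), this gives $\mathbb E\Delta\ge9\cdot10^{-5}w$.

*Case (ii).* Put $K':=P_S-K_0$. By (5), after step (D) the component $K'h$ becomes $M_S^{-1}K'(p+\xi)$. This vector has norm at most $(Z+\|\xi\|)/\gamma\le1/16$.

If $\|K'h\|\ge1/4$, step (D) would have $\Delta\ge1/16-1/256>1/20$. Hence $\|K'h\|<1/4$, and (5) gives

$$a_i^TK_0h\le-\tfrac14\qquad(i\in J).$$

In particular $K_0\ne0$. Apply Lemma 1 with $\beta_i=1$. By (4),

$$\mathbb E\Big\|K_0\sum_i\hat\beta_ia_i\Big\|^2\le w+\delta^{1/2}w\le2w.$$

Step (E) therefore has $\mathbb E\Delta\ge w/16-w/32=w/32$. ∎

### A.4 Proof of Lemma 4

Let $n_S(\theta)$ be the number of eigenvalues of $M_S$ that are at most $-\theta$. By (AS2) and Cauchy interlacing, every $M_S$ has at most $\kappa+2$ eigenvalues below $\gamma$. For $S\subseteq S'$, interlacing also gives

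$$n_S(\theta)-|S'\setminus S|\le n_{S'}(\theta)\le n_S(\theta). \tag{8}$$

The same inequalities hold for the number of negative eigenvalues. At most $\kappa$ indices enter $S$ during the run.

*Steps (E).* Here $r\le\kappa+2$ and $w=|S_*\setminus S|$. Label the $s$ indices added by such a step $w,w-1,\dots,w-s+1$. No label occurs twice in the run. The total of $s\log^+(r/w)$ is thus at most

$$\sum_{j=1}^{\kappa+2}\log\frac{\kappa+2}j\le2(\kappa+2).$$

*Steps (C).* We mark the quantities at the start of step $t$ by the subscript $t$. For $j\ge0$, let $\mathcal T_j$ be the set of steps (C) with $r_t>2^jw_t$. Then

$$\sum_ts_t\log^+(r_t/w_t)\le\sum_{j\ge0}\sum_{t\in\mathcal T_j}s_t. \tag{9}$$

Fix $j$. Call $t\in\mathcal T_j$ a *record* if $\theta_t$ is smaller than $\theta_{t'}$ for all earlier $t'\in\mathcal T_j$. If $t<t'$ are consecutive records, then $2\theta_{t'}\le\theta_t$. By (8),

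$$r_{t'}=n_{S_{t'}}(\theta_{t'})-n_{S_{t'}}(2\theta_{t'})\le n_{S_{t'}}(\theta_{t'})-n_{S_t}(\theta_t)+|S_{t'}\setminus S_t|.$$

The first record has $r_t\le n_{S_t}(\theta_t)$. Telescoping gives

$$\sum_{\text{records}}r_t\le2\kappa+2.$$

Now let $t'\in\mathcal T_j$ be arbitrary, and let $t\le t'$ be the latest record. Then $\theta_t\le\theta_{t'}$ and $S_t\subseteq S_{t'}$, so $J_{t'}\subseteq J_t$. Each index is added to $S$ only once. Hence

$$\sum_{t\in\mathcal T_j}s_t\le\sum_{\text{records}}|J_t|\le\delta^{-3/2}\sum_{\text{records}}w_t\le\delta^{-3/2}2^{-j}(2\kappa+2).$$

Summing over $j$ in (9) proves the first assertion.

*The unary integers.* Let $\Theta'$ be the new level in a step (C). Since $\Theta'<256Z$ and $128Z/\theta\le w^2$, we have $j_2\le1+2\log w$. Moreover,

$$j_1\le j_2+1+N',$$

where $N'$ counts the powers of two $\theta'\in(\Theta',\Theta]$ with $K_{\theta'}\ne0$.

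Let $\nu$ be the number of eigenvalues of $M_S$ in $(-2\Theta,0)$. Initially $\nu\le\kappa+2$. Lowering $\Theta$ to $\Theta'$ decreases $\nu$ by at least $N'$. By (8), adding one index to $S$ increases $\nu$ by at most one. Thus $\sum N'\le2\kappa+2$, which proves the second assertion. ∎

### A.5 Proof of Lemma 5

Write $u_*=o+v$, where $o$ is the point of least norm in $\mathcal A_{S_*}$ and $v\in\mathcal N_{S_*}$. Let $v'\in\mathcal N_{S_*}$ be orthogonal to $v$. We claim that

$$v'^T(H+\lambda I)v'\ge0.$$

Suppose that $v\ne0$. We may assume $\|v'\|=\|v\|$. The curve $u(t)=o+v\cos t+v'\sin t$ has constant norm and is feasible for small $t$. By (7),

$$0\le F(u(t))-F(u_*)=\tfrac12(u(t)-u_*)^T(H+\lambda I)(u(t)-u_*).$$

Dividing by $t^2$ and letting $t\to0$ gives the claim.

Suppose that $v=0$. Regularity gives $\|u_*\|<R$, so $\lambda=\hat\sigma\|u_*\|$. The points $u_*+tv'$ are feasible for small $t$, and $u_*^Tv'=0$. Hence

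$$0\le F(u_*+tv')-F(u_*)=\tfrac12t^2v'^T(H+\lambda I)v'+o(t^2),$$

which again gives the claim.

The vectors $v'$ form a subspace of $\mathcal N_\emptyset$ of codimension at most $\kappa+1$. The lemma follows. ∎

### A.6 Proof of Lemma 6

If $\mathcal A_S$ is empty, the list is empty. Otherwise let $o$ be its point of least norm, and put $c_S:=P_S(Ho+c)$. We construct the list from the conditions that hold when $S=S_*$. In that case $u_*=o+v$, and (7) gives

$$(H_S+\lambda I)v=-c_S,\qquad\text{with}\quad\|u_*\|=R\quad\text{or}\quad\lambda=\hat\sigma\|u_*\|. \tag{10}$$

*The operator $H_S+\lambda I$ is nonsingular.* If $c_S=0$, then $u_*=o$, and we include $o$ in the list. Otherwise $v=v(\lambda)$ is a rational function of $\lambda$, and $\|v(\lambda)\|^2$ is nonconstant and tends to zero at infinity. The shift $\lambda$ solves one of the equations

$$\|o\|^2+\|v(\lambda)\|^2=R^2,\qquad\hat\sigma^2\left(\|o\|^2+\|v(\lambda)\|^2\right)=\lambda^2.$$

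Neither equation is an identity. We list $o+v(\lambda)$ for all their real roots.

*The operator $H_S+\lambda I$ is singular.* Then $-\lambda$ is an eigenvalue of $H_S$. We cannot have both $\hat\sigma=0$ and $\|u_*\|<R$. Otherwise a small move along the kernel would preserve feasibility and $F$ while increasing the norm, contrary to the choice of $u_*$. Hence $\|u_*\|$ equals $R$, or $\hat\sigma>0$ and $\|u_*\|=\lambda/\hat\sigma$.

For each eigenvalue and each of these radii, consider the points $o+v$ of that norm that solve the linear equation in (10). They form a sphere $\Sigma$ in an affine subspace, possibly empty or a single point. If $\Sigma$ has at most two points, we list all of them. Otherwise $\Sigma$ is connected, and we list any one of its points.

It remains to justify the last choice when $u_*\in\Sigma$. Both $F$ and the norm are constant on $\Sigma$. Every feasible point of $\Sigma$ is therefore a global minimizer of largest norm, and its active set contains $S_*$. By maximality, its active set equals $S_*$. So the feasible part of $\Sigma$ is open in $\Sigma$. It is also closed and nonempty, and hence it is all of $\Sigma$.

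Each listed point is obtained from one root of a rational polynomial of polynomial size by linear algebra and at most one square root. The list is therefore computable in polynomial time. ∎
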